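\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\TI}{\mathcal{T}_{\rm ICQ}}
\newcommand{\TL}{\mathcal{T}^{\lambda}_{\rm ICQ}}
\newcommand{\TB}{\mathcal{T}_{\rm BCQ}}

\title{Average What You See: Implicit Constraint Q-learning Guarantees for Every Trace Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Constraint Q-learning (ICQ) estimates values offline from seen state-action pairs alone. Its main theorem, due to Yang et al., bounds the limiting error of the one-step operator by a quantity that vanishes with the temperature. The multi-agent algorithm, however, uses a $\lambda$-return with uncut traces, for which existing theory requires $\lambda<(1-\gamma)/(2\gamma)$. We extend the guarantee to every $\lambda\in[0,1]$ and every behavior policy. The operator is unchanged, and the target table becomes a convex combination of $m$ exponential moving averages. We also determine how much averaging is needed. With hard target updates, the threshold on $\lambda$ is exactly $(1-\gamma)/(2\gamma)$. With $m$ averages, the best threshold is $(1-\gamma)^{1/(2m)}$ up to absolute constants. For fixed $\lambda\in(0,1)$, $\Theta(\log\frac1{1-\gamma})$ averages are necessary and sufficient. At zero temperature, the same targets make the $Q^*(\lambda)$ iteration of Harutyunyan et al.\ converge to the optimal value for every $\lambda$.
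\end{abstract}

\section{Introduction}
Offline reinforcement learning works from a fixed dataset, so a wrong value assigned to an unseen action is never corrected by experience~\cite{bcq}. ICQ~\cite{icq} avoids such actions by backing up a softmax average of the seen ones, weighted by the behavior policy. This operator need not be a contraction. Still, Theorem~2 of Yang et al.~\cite{icq} places its iterates in a neighborhood of the batch-optimal value $Q^*$, and the neighborhood shrinks to $Q^*$ as the temperature $\alpha$ tends to zero.

That theorem concerns one-step backups, as do the sharper bounds known for the unweighted softmax~\cite{pan,leena}. The multi-agent version of ICQ uses a $\lambda$-return in the style of $Q(\lambda)$~\cite{hql}, with $\lambda=0.8$ and discount $\gamma=0.99$. Its traces are neither cut nor reweighted. For such traces and an arbitrary behavior policy, the best convergence condition we know of is $\lambda<(1-\gamma)/(2\gamma)$~\cite{hql,kozuno,ok}. At $\gamma=0.99$ this allows only $\lambda$ up to about $0.005$.

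We show that this restriction comes from the way the target table is updated. We first prove that too few moving averages cannot stabilize the $\lambda$-return, whatever their weights and rates. We then construct averages on geometrically spaced time scales that match this obstruction up to a constant factor, and we prove the ICQ guarantee for them. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Trace parameters for which the limiting error of ICQ vanishes as $\alpha\to0$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Target update & Holds for & Fails for ($\lambda<1$)\\
\midrule
Hard, Yang et al.~\cite{icq} & $\lambda=0$ & \\
Hard (range known at $\alpha=0$~\cite{hql}) & $\lambda<\frac{1-\gamma}{2\gamma}$ & $\lambda>\frac{1-\gamma}{2\gamma}$\\[2pt]
Best choice of $m$ averages & $\lambda\le\frac13(1-\gamma)^{1/(2m)}$ & $\lambda>(1+\sqrt2)(1-\gamma)^{1/(2m)}$\\[2pt]
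Sufficiently many averages & every $\lambda\in[0,1]$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Background}
\textbf{Notation.} We work in the tabular setting of~\cite[Theorem 2]{icq}. A \emph{batch MDP} has finitely many states $\tau$, a finite nonempty set $A_\tau$ of seen (joint) actions at each state, rewards $r$, transitions $P$, a discount $\gamma\in(0,1)$, and a behavior policy $\mu$ that is positive on $A_\tau$. Value tables are defined on seen pairs, and $\|\cdot\|$ is the maximum norm. We write
\[
\ell=\log\tfrac1{1-\gamma},\qquad (P^\pi Q)(\tau,a)=\sum_{\tau',a'}P(\tau'\mid\tau,a)\,\pi(a'\mid\tau')\,Q(\tau',a').
\]
The operator $\TB Q(\tau,a)=r(\tau,a)+\gamma\,\mathbb E_{\tau'}\max_{a'\in A_{\tau'}}Q(\tau',a')$ is a monotone $\gamma$-contraction with fixed point $Q^*$. Let $A^*_\tau$ be the set of maximizers of $Q^*(\tau,\cdot)$.

\textbf{Implicit Constraint Q-learning.} For $\alpha>0$ let $\pi_Q(a\mid\tau)\propto\mu(a\mid\tau)e^{Q(\tau,a)/\alpha}$. In matrix form, the one-step and $\lambda$-return operators of~\cite{icq} are
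\begin{equation}\label{ops}
\TI Q=r+\gamma P^{\pi_Q}Q,\qquad \TL Q=Q+(I-\gamma\lambda P^\mu)^{-1}(\TI Q-Q).
\end{equation}
Yang et al.\ state that $\limsup_k\TI^kQ_0\le Q^*$ and
\begin{equation}\label{old}
\liminf_{k\to\infty}\TI^kQ_0\ge Q^*-\frac{\gamma(|A|-1)}{1-\gamma}\max\Big\{\frac1{(\alpha^{-1}+1)C+1},\frac{2Q_{\max}}{1+Ce^{1/\alpha}}\Big\}.
\end{equation}
Here $|A|$ bounds the number of seen actions, $Q_{\max}=\|r\|/(1-\gamma)$, and $C$ is the smallest ratio of the probability of the expert action to that of another action. They also assert exponential decay of the error in $1/\alpha$.

\textbf{Averaged targets.} An \emph{$m$-average scheme} consists of weights $c_j>0$ with sum one and rates $1\ge\eta_1>\dots>\eta_m>0$. From arbitrary initial tables $X^1_0,\dots,X^m_0$, it computes
\begin{equation}\label{iter}
Q_k=\sum_{j=1}^mc_jX^j_k,\qquad Y_k=\TL Q_k,\qquad X^j_{k+1}=(1-\eta_j)X^j_k+\eta_jY_k .
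\end{equation}
The case $m=1$ is the usual soft target update~\cite{ddpg}. The case $m=1$, $\eta_1=1$ is the \emph{hard update} $Q_{k+1}=\TL Q_k$ used in~\cite{icq}.

We call a scheme \emph{safe} for $(\gamma,\lambda)$ if, in every batch MDP with discount $\gamma$,
\[
\sup_{X^1_0,\dots,X^m_0}\ \limsup_{k\to\infty}\|Q_k-Q^*\|\longrightarrow0\qquad\text{as }\alpha\to0 .
\]
Thus \eqref{old} says, in particular, that the hard update is safe at $\lambda=0$. Let $\lambda_m(\gamma)$ be the supremum of the $\lambda\in[0,1)$ for which some $m$-average scheme is safe.

\section{Analysis of Instability under the $\lambda$-return}
The two operators in \eqref{ops} have the same fixed points, but their dynamics can be very different. To study them, it is convenient to pass to functions $v$ of the state. Put $(Pv)(\tau,a)=\mathbb E_{\tau'}v(\tau')$ and $V_Q(\tau)=\sum_a\pi_Q(a\mid\tau)Q(\tau,a)$, and let $P_\mu$ be the state-to-state kernel of $\mu$. Since $P^\mu P=PP_\mu$,
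\begin{equation}\label{state}
Q=r+\gamma Pv\quad\Longrightarrow\quad\TL Q=r+\gamma P\varphi(v),\qquad\varphi(v)=v+(I-\gamma\lambda P_\mu)^{-1}(V_Q-v).
\end{equation}

\subsection{The Limits of Averaged Targets}
\begin{theorem}\label{neg}
Fix $\lambda\in(0,1)$, $p_0\in[0,1)$ and an $m$-average scheme. Suppose that either
\begin{itemize}
\item[(a)] the scheme is the hard update, $p_0=0$ and $\lambda>(1-\gamma)/(2\gamma)$, or
\item[(b)] $\lambda(1-p_0)\sinh\big(\ell/(2m)\big)>1$.
\end{itemize}
Then there is a deterministic batch MDP with two actions and rewards in $\{-1,0\}$ that has the following properties. Each state has a unique optimal action, which $\mu$ takes with probability greater than $p_0$. For every sufficiently small $\alpha>0$, some initial tables give
\[
\limsup_{k\to\infty}\|Q_k-Q^*\|\ge\gamma/4 .
\]
\end{theorem}

The proof is in Appendix~\ref{pneg}. The failure does not depend on poor coverage: requiring that most of the data be expert actions ($p_0=\frac12$) changes the threshold in (b) only by a factor of two.

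\subsection{Toy Example}
Consider two states and $n$ agents with binary actions. The state switches when all agents choose action $1$, and otherwise stays the same. All rewards are zero and $\mu$ is uniform, so $Q^*=0$. We run the hard update from $Q_0=\gamma Pv$.

Let $D$ be the difference between the two entries of $v$. Let $s(D)$ be the sum over both states of the switching probability under $\pi_Q$, and put $\kappa=\gamma\lambda(1-2^{1-n})$. The two entries of $V_Q$ differ by $\gamma(1-s(D))D$, and $P_\mu$ multiplies differences by $1-2^{1-n}$. By \eqref{state}, one update sends
\[
D\ \longmapsto\ \frac{\gamma(1-s(D))-\kappa}{1-\kappa}\,D .
\]
As $|D|\to\infty$ we have $s(D)\to1$, so the multiplier tends to $-\kappa/(1-\kappa)$. If $\kappa>\frac12$, the iterates diverge geometrically from every sufficiently large $|D|$. For $\gamma=0.99$ and $\lambda=0.8$, this happens for all $n\ge3$ and at every temperature. Hence the implicit constraint alone does not make the $\lambda$-return stable from arbitrary initial values.

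\section{Multi-Scale Averaging Approach for ICQ}
We now construct schemes that match Theorem~\ref{neg} up to a constant factor, and bound their error.

\subsection{Multi-Scale Targets}
Look at the iteration on the time scale of the $j$-th average. The faster averages have caught up with $Y_k$, and the slower ones have hardly moved. Each average therefore has to handle only a part of the horizon $\gamma/(1-\gamma)$. We choose the weights so that all these parts equal a single number $h$.

Given $\lambda\in[0,1]$, $m\ge1$ and $\eta\in(0,1]$, define $h>0$, $\varrho$ and $g$ by
\begin{equation}\label{h}
\varrho=1+(1-\lambda)h,\qquad h\sum_{i=0}^{m-1}\varrho^i=\frac{\gamma}{1-\gamma},\qquad g=\min\Big\{h,\sqrt{\tfrac{h}{1-\eta}}\Big\},
\end{equation}
where $g=h$ if $\eta=1$. The left side of the middle equation increases with $h$, so $h$ is unique. The condition we need is $2\lambda g<1$. It holds for all large $m$, because $mh\le\gamma/(1-\gamma)$.

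Under this condition, choose $\Gamma\ge g$, with $\Gamma>g$ if $m\ge2$, such that $\theta:=2\lambda\Gamma<1$. Set
\begin{equation}\label{design}
c_j=\frac{\varrho^{m-j}}{\sum_{i=0}^{m-1}\varrho^i},\qquad \eta_1=\eta,\quad\eta_{j+1}=\delta\eta_j,\qquad\delta=\frac{(1-g/\Gamma)(1-\theta)}{1+2h}.
\end{equation}
These parameters do not depend on $r$, $P$, $\mu$ or $\alpha$.

\subsection{Theoretical Analysis}
Let $W$ be the Lambert function and put $w(p)=W\big(\frac{1-p}{ep}\big)$. Since $W(x)\le\log(1+x)$ for $x\ge0$, we have $w(p)\le\log(1/p)$. Let $\mu_{\min}$ be the smallest probability of a seen action, and let $p_*=\min_\tau\mu(A^*_\tau\mid\tau)$. Define
\[
\zeta=\gamma\alpha\,w(\mu_{\min}),\qquad\zeta_*=\gamma\alpha\,w(p_*)\le\zeta,\qquad\Lambda=\Gamma\sum_{j=1}^m(1-\theta)^{-j},
\]
so that $\lambda\Lambda=\frac12\big((1-\theta)^{-m}-1\big)$.

\begin{theorem}\label{main}
Let $\lambda\in[0,1]$ and $2\lambda g<1$. Run \eqref{iter} with the scheme \eqref{design}, in any batch MDP and from any initial tables.
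\begin{itemize}
\item[(i)] At every seen pair,
\[
Q^*-\frac{\zeta_*+\lambda\Lambda\zeta}{1-\gamma}\ \le\ \liminf_{k\to\infty}Q_k\ \le\ \limsup_{k\to\infty}Q_k\ \le\ Q^*+\frac{\lambda\Lambda\zeta}{1-\gamma}.
\]
\item[(ii)] The policies $\pi_k=\pi_{Q_k}$ satisfy $\limsup_k\|Q^*-Q^{\pi_k}\|\le(\zeta_*+3\Lambda\zeta)/(1-\gamma)$.
\item[(iii)] Suppose some seen action is suboptimal, and let $\Delta$ be the smallest positive value of $\max_{a'}Q^*(\tau,a')-Q^*(\tau,a)$. If $\lambda=0$, or if every state has a unique optimal action, then
\[
\limsup_{k\to\infty}\|Q_k-Q^*\|\le(1+o(1))\,\frac{\gamma(1-p_*)}{(1-\gamma)p_*}\,\Delta e^{-\Delta/\alpha}\qquad(\alpha\to0).
\]
When optimal actions are unique and $\alpha$ is small enough, $Q_k$ converges to a fixed point of $\TI$ that does not depend on the initial tables.
\item[(iv)] If $\TI$ is replaced by $\TB$ in the definition of $\TL$, then $Q_k\to Q^*$.
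\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{pmain}. Combining the two theorems determines how much averaging a given $\lambda$ requires.

\begin{corollary}\label{cor}
Write $\mathcal E=\limsup_k\|Q_k-Q^*\|$.
\begin{itemize}
\item[(a)] The hard update is safe if $\lambda<\frac{1-\gamma}{2\gamma}$, and is not safe if $\frac{1-\gamma}{2\gamma}<\lambda<1$.
\item[(b)] For all $m\ge1$ and $\gamma\in(0,1)$,
\[
\tfrac13(1-\gamma)^{1/(2m)}\ \le\ \lambda_m(\gamma)\ \le\ (1+\sqrt2)(1-\gamma)^{1/(2m)}.
\]
For every $\lambda$ up to the lower bound, some $m$-average scheme has $\mathcal E\le9^m\zeta/(1-\gamma)$.
\item[(c)] For every $\lambda\in[0,1]$ and $m\ge\min\{\frac{11\ell}{1-\lambda},\frac{10\gamma}{1-\gamma}\}$, some $m$-average scheme has
\[
\mathcal E\le\frac{\zeta}{1-\gamma}\exp\Big(4\lambda\min\Big\{\frac{\ell}{1-\lambda},\frac{\gamma}{1-\gamma}\Big\}\Big),
\]
where $1/0=\infty$. Conversely, for $\lambda\in(0,1)$ every safe scheme has $m\ge\ell/(2\operatorname{arcsinh}(1/\lambda))$.
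\end{itemize}
\end{corollary}

\textbf{Comparison with previous results.} The setting of \eqref{old} is the case $\lambda=0$, $m=\eta=1$. There the bound in (i) is $\gamma\alpha w(p_*)/(1-\gamma)$, which is logarithmic in $|A|$ because $1/p_*\le1+(|A|-1)/C$. Remark~\ref{rem} shows that this bound is attained and that our argument also yields \eqref{old}. This case, like the positive half of Corollary~\ref{cor}(a), needs only small changes to known arguments~\cite{hql,pan,lu}.

Our contribution is the range $\lambda\ge(1-\gamma)/(2\gamma)$, together with the converse. A single ordinary soft update already raises the admissible $\lambda$ from order $1-\gamma$ to order $\sqrt{1-\gamma}$. Further averages remove the restriction altogether. Part (iv) gives the same conclusions for the $Q^*(\lambda)$ operator of~\cite{hql}.

\subsection{Application to Multi-Agent Tasks}
Theorem~\ref{main} applies directly to the joint action-value table. The factor $|A|-1$ in \eqref{old} can be exponential in the number $n$ of agents, while neither the scheme nor $\Lambda$ depends on $n$. If the agents act independently and each takes each of its seen actions with probability at least $p$, then $\zeta\le\gamma\alpha n\log(1/p)$. If $\mu$ is the empirical action frequency in a dataset $\mathcal B$, then $\zeta\le\gamma\alpha\log|\mathcal B|$ for every $n$. As in \eqref{old}, errors from sampling and from value decomposition are not included.

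\section{Related Work}
\textbf{Softmax Backups.} The softmax Bellman operator can have several fixed points~\cite{asadi}. Song et al.~\cite{song} proved the bound on which \eqref{old} is modeled. For uniform weights, Pan et al.~\cite{pan} obtained $\alpha\log|A|/(1-\gamma)$, and Lee and Na~\cite{leena} treat stochastic updates. The constant $W((|A|-1)/e)$ appears for bandits in~\cite[Lemma 14]{lu}, and Lemma~\ref{soft} is a weighted version of that estimate. M\"uller and Cayci~\cite{muller} establish the exponent $\Delta/\alpha$ for entropy-regularized MDPs.

\textbf{Off-policy Traces.} Harutyunyan et al.~\cite[Lemma 2]{hql} bound the error factor of $Q^*(\lambda)$ by $\gamma(1+\lambda)/(1-\gamma\lambda)$, which gives their condition on $\lambda$. The condition of Ok et al.~\cite{ok} for truncated returns reduces to it as the truncation length grows. Kozuno et al.~\cite{kozuno} show that $Q^*(\lambda)$ can oscillate at $\lambda=1$, and that Peng's $Q(\lambda)$ has a biased limit under a fixed behavior policy. Tree Backup~\cite{precup} and Retrace~\cite{retrace} allow every $\lambda$ by cutting traces, which changes the operator.

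\textbf{Averaged Iterations.} Averaged targets are common in deep reinforcement learning~\cite{ddpg,anschel}. Lemma~\ref{one} adapts the recursive bounds on distances between iterates developed for Krasnosel'ski\u\i--Mann iterations~\cite{bb,csv}, including the inexact case~\cite{bcp}. The additional step here is Lemma~\ref{many}, which couples several time scales. Geometrically spaced filters are a classical tool in fractional-order control~\cite{oustaloup}. The proof of Theorem~\ref{neg} borrows the phase-alignment argument of the small-gain theorem~\cite{zhou} and the null-set argument used for saddle avoidance~\cite{saddle}.

\section{Conclusion}
We extended the error guarantee of ICQ to its $\lambda$-return operator for all $\lambda\in[0,1]$, and showed that $m$ moving averages support trace parameters up to order $(1-\gamma)^{1/(2m)}$ and no further. The results are asymptotic and concern exact synchronous backups, and we report no experiments. For large $\lambda$, the slowest rate in \eqref{design} is very small and the factor $(1-\gamma)^{-4\lambda/(1-\lambda)}$ in Corollary~\ref{cor}(c) is very large. We do not know whether a factor of this kind is necessary outside the regime of Theorem~\ref{main}(iii). Our converse covers the schemes \eqref{iter} with arbitrary initial tables and does not address other target rules.

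\appendix
\section{Detailed Proof}

\subsection{Proof of Theorem~\ref{neg}}\label{pneg}
\begin{proof}
\textbf{Step 1: an amplified frequency.} Define
\[
H(z)=\sum_{j}\frac{c_j\eta_j}{z-1+\eta_j},\qquad M(z)=\gamma\big|H(z)+\lambda p_0(1-H(z))\big|+\gamma\lambda(1-p_0)\,|1-H(z)|.
\]
The function $H$ is analytic and nonconstant on $|z|>1$, and vanishes at infinity. We claim that $M(z)>1$ for some $|z|>1$. In case (a), $H(z)=1/z$ and $M(-1)=\gamma+2\gamma\lambda>1$, so the claim follows by continuity.

In case (b), put $G(x)=1-\gamma H(1+x)$. On the real line, $G$ tends to $-\infty$ just to the right of each pole $-\eta_j$, and to $+\infty$ just to its left. Also $G(0)=1-\gamma>0$. Hence $G$ has a zero $-\kappa_j$ in each interval $(-\eta_j,-\eta_{j+1})$, where $\eta_{m+1}=0$. Since $G(\infty)=1$,
\[
G(x)=\prod_{j=1}^m\frac{x+\kappa_j}{x+\eta_j},\qquad0<\kappa_j<\eta_j,\qquad\prod_{j=1}^m\frac{\eta_j}{\kappa_j}=e^{\ell}.
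\]
For $x=\mathrm iy$ with $y\ge0$, each factor has its argument in $[0,\pi/2)$. The sum of these arguments is continuous in $y$ and vanishes at $y=0$. It stays below $\pi/2$, because $|H(1+\mathrm iy)|\le1$ forces $\operatorname{Re}G>0$.

Choose $j$ with $\eta_j/\kappa_j\ge e^{\ell/m}$, and take $y=\sqrt{\kappa_j\eta_j}$. The argument of $G$ is at least that of its $j$-th factor, so
\[
\frac{\operatorname{Im}G}{\operatorname{Re}G}\ge\frac{\eta_j-\kappa_j}{2\sqrt{\kappa_j\eta_j}}\ge\sinh\frac{\ell}{2m}.
\]
At $z=1+\mathrm iy$ we have $|z|>1$ and $\operatorname{Re}H\le1$. Therefore
\[
M(z)\ge\gamma\operatorname{Re}H+\gamma\lambda(1-p_0)|\operatorname{Im}H|=1-\operatorname{Re}G+\lambda(1-p_0)\operatorname{Im}G>1 .
\]

\textbf{Step 2: the MDP.} Since $M(z)\to\gamma\lambda<1$ at infinity, there is $z_0$ with $|z_0|>1$ and $M(z_0)=1$. Write $H_0=H(z_0)$, which must be nonzero. Choose complex numbers $b_0,b_1$ of modulus one such that
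\[
\gamma b_0\big[H_0+\lambda p_0(1-H_0)\big]+\gamma\lambda(1-p_0)b_1(1-H_0)=1 .
\]
This equation says that $\psi(b_0,b_1,p_0)H_0=1$, where
\[
\psi(b_0,b_1,p)=\frac{\gamma(b_0-\lambda b)}{1-\gamma\lambda b},\qquad b=pb_0+(1-p)b_1 .
\]
By the open mapping theorem, the equation $\psi H(z)=1$ keeps a root with $|z|>1$ under small changes of $(b_0,b_1,p_0)$. We may therefore take $b_0=\omega^{n_0}$ and $b_1=\omega^{n_1}$, where $\omega=e^{2\pi\mathrm i/N}$ and $N$ is odd. We may also replace $p_0$ by any $p$ in a small open interval to its right.

Let the state space be $\mathbb Z/N\mathbb Z$. Action $a\in\{0,1\}$ moves $\tau$ to $\tau+n_a$ and has reward $-a$. Let $\mu(0\mid\tau)=p$. Then $Q^*=r$, and action $0$ is the unique optimal action.

We use tables of the form $X^j=r+\gamma Px^j$, and put $v=\sum_jc_jx^j$. Then $\|Q-Q^*\|=\gamma\|v\|$. By \eqref{state}, the iteration becomes the real-analytic map
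\[
\Phi:\mathbb R^{Nm}\to\mathbb R^{Nm},\qquad\Phi(x)^j=(1-\eta_j)x^j+\eta_j\varphi(v).
\]
In this MDP,
\[
V_Q(\tau)=\gamma v(\tau+n_0)-f_p\big(Q(\tau,0)-Q(\tau,1)\big),\qquad f_p(t)=\frac{(1-p)t}{1-p+pe^{t/\alpha}} .
\]
Let $\Phi_0$ be the linear map obtained from $\Phi$ by dropping $f_p$. On the closed convex set $\mathcal U=\{x:\|v\|\le\frac14\}$, the argument of $f_p$ lies in $[\frac12,\frac32]$. Hence $D\Phi\to\Phi_0$ uniformly on $\mathcal U$ as $\alpha\to0$.

\textbf{Step 3: $\Phi_0$ is unstable and invertible.} On the Fourier mode $\tau\mapsto\omega^{l\tau}$, the map $\Phi_0$ acts by the $m\times m$ matrix
\[
J_l=\operatorname{diag}(1-\eta_j)+\psi_l\,(\eta_ic_j)_{i,j},\qquad\psi_l=\psi(b_0^l,b_1^l,p).
\]
Its characteristic polynomial is $(1-\psi_lH(z))\prod_j(z-1+\eta_j)$. So $J_1$ has an eigenvalue of modulus greater than one.

Next, $\det J_l=B+B'\psi_l$, where
\[
B=\prod_j(1-\eta_j)\ge0,\qquad B'=\sum_jc_j\eta_j\prod_{i\ne j}(1-\eta_i)>0 .
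\]
After multiplication by the denominator of $\psi_l$, this determinant is affine in $p$. Its value at $p=1$ is $B(1-\gamma\lambda b_0^l)+B'\gamma(1-\lambda)b_0^l$. If $b_0^l=1$, that value is positive. Otherwise $b_0^l$ is not real, as $N$ is odd, and the value could vanish only if $B=0$ and $B'\gamma(1-\lambda)=0$, which is false. Thus $\Phi_0$ is invertible for all but finitely many $p$. We fix such a $p$ in the interval from Step 2.

\textbf{Step 4: almost every orbit leaves $\mathcal U$ infinitely often.} Split $\mathbb R^{Nm}=E^u\oplus E^c$ into the invariant subspaces of $\Phi_0$ for eigenvalues of modulus $>1$ and $\le1$. Then $E^u\ne\{0\}$. For some $\epsilon>0$, there are norms with $|\Phi_0x|\ge(1+3\epsilon)|x|$ on $E^u$ and $|\Phi_0x|\le(1+\epsilon)|x|$ on $E^c$. On the direct sum we use the larger of the two component norms. For all small $\alpha$, the map $\Phi-\Phi_0$ is $\epsilon$-Lipschitz on $\mathcal U$, and $\det D\Phi(0)\ne0$.

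Let $\mathcal N$ be the closed set of points whose forward orbits stay in $\mathcal U$. These orbits are bounded, because $\varphi$ is bounded on $\{\|v\|\le\frac14\}$. Suppose two of them differ at some time by $y=y^u+y^c\ne0$ with $|y^u|\ge|y^c|$. One step later, the first component of the difference has norm at least $(1+2\epsilon)|y|$, and the second has norm at most $(1+2\epsilon)|y|$. By induction the difference grows geometrically, which is impossible. So $\mathcal N$ meets each translate of $E^u$ in at most one point, and $\mathcal N$ is null by Fubini's theorem.

The analytic function $\det D\Phi$ is not identically zero, so $\Phi$ is a local diffeomorphism off a closed null set. Preimages of null sets are therefore null, and so is $\bigcup_k\Phi^{-k}(\mathcal N)$. Every orbit starting outside this union has $\|v_k\|>\frac14$ infinitely often. At those times $\|Q_k-Q^*\|>\gamma/4$.
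\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{pmain}
We first bound the loss of one softmax backup. We then estimate how far one moving average lags behind its input, and combine these estimates across time scales.

\begin{lemma}\label{soft}
Fix a state $\tau$ and a set $G\subseteq A_\tau$ with $\mu(G\mid\tau)\ge p>0$. Let $q_G=\min_{a\in G}Q(\tau,a)$ and $t_a=q_G-Q(\tau,a)$, and put $f_p(t)=(1-p)t/(1-p+pe^{t/\alpha})$. If $c\ge0$ and $c\ge f_p(t_a)$ for all $a\notin G$, then $V_Q(\tau)\ge q_G-c$. Moreover, $\max_tf_p(t)=\alpha w(p)$.
\end{lemma}
\begin{proof}
The case $p=1$ is immediate, so let $p<1$. We must show that $\sum_a\mu(a\mid\tau)e^{-t_a/\alpha}(c-t_a)\ge0$. Actions in $G$ have $t_a\le0$, so together they contribute at least $pc$. The inequality $c\ge f_p(t)$ is equivalent to
\[
(t-c)e^{-t/\alpha}\le\frac{pc}{1-p}.
\]
Hence the other actions, whose mass is at most $1-p$, contribute at least $-pc$. Finally, the maximum over $t$ of the left side is $\alpha e^{-1-c/\alpha}$. So $c\ge\max_tf_p(t)$ exactly when $(c/\alpha)e^{c/\alpha}\ge(1-p)/(ep)$.
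\end{proof}

Apply the lemma first with $G$ a single greedy action, and then with $G=A^*_\tau$. For every table $Q$ and every real $L$, this gives
\begin{gather}
0\le\TB Q-\TI Q\le\zeta,\label{s1}\\
Q\ge Q^*-L\quad\Longrightarrow\quad\TI Q\ge Q^*-\gamma L-\zeta_* .\label{s2}
\end{gather}

In the next two lemmas, sequences are indexed by a set $\mathcal I$, which is either $\mathbb Z$ or a half-line $\{k\le K\}$. All suprema are over $k\in\mathcal I$.

\begin{lemma}\label{one}
Let $\eta\in(0,1]$, and let $X_k,Y_k$ be bounded sequences with $X_k=(1-\eta)X_{k-1}+\eta Y_{k-1}$. Put
\[
F_n=\sup\|Y_k-Y_{k-n}\|,\qquad D_n=\sup\|X_k-X_{k-n}\|,\qquad d=\sup\|Y_k-X_k\|.
\]
Then $D_n\le\min\{F_n,n\eta d\}$. If also $(1+h)F_n\le hD_n+\Omega+\nu n$ for all $n\ge1$, where $h>0$ and $\Omega,\nu\ge0$, then
\[
hd\le\min\Big\{h,\sqrt{\tfrac h{1-\eta}}\Big\}\,\Omega+\frac{h\nu}{\eta}.
\]
\end{lemma}
\begin{proof}
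Let $q=1-\eta$. Boundedness gives $X_k=\sum_{n\ge1}\eta q^{n-1}Y_{k-n}$, so $D_n\le F_n$. The identity $X_k-X_{k-1}=\eta(Y_{k-1}-X_{k-1})$ gives $D_n\le n\eta d$.

The hypothesis now implies $F_n\le\Omega+\nu n$. Hence $d\le\sum_{n\ge1}\eta q^{n-1}F_n\le\Omega+\nu/\eta$, which is the first bound in the minimum.

For the second bound, let $q>0$ and put $E_n=\sup\|Y_k-X_{k-n}\|$, so that $E_0=d$. Expanding $X_k$ and $X_{k-n}$, respectively, by one step gives
\[
D_{n+1}\le qD_n+\eta E_n,\qquad E_n\le qE_{n+1}+\eta F_{n+1}\qquad(n\ge0).
\]
Choose $u\in(0,1)$ with $\eta^2u=(1+h)q(1-u)^2$. Put $\hat D=\sum_{n\ge0}u^nD_n$ and $\hat E=\sum_{n\ge0}u^nE_n$, both of which are finite. Multiply the two inequalities by $u^{n+1}$ and sum, using $D_0=0$ and the hypothesis:
\[
(1-uq)\hat D\le u\eta\hat E,\qquad
(u-q)\hat E+qd\le\frac{\eta}{1+h}\Big(h\hat D+\frac{u\Omega}{1-u}+\frac{u\nu}{(1-u)^2}\Big).
\]
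By the choice of $u$,
\[
(u-q)(1-uq)=\eta^2u-q(1-u)^2=\frac{\eta^2uh}{1+h}.
\]
The first inequality therefore gives $\frac{\eta h}{1+h}\hat D\le(u-q)\hat E$, and these terms cancel in the second. What remains is $d\le\frac{1-u}{\eta}\Omega+\frac\nu\eta$. Finally, $\frac{1-u}\eta=\sqrt{u/((1+h)q)}\le(hq)^{-1/2}$.
\end{proof}

\begin{lemma}\label{many}
Take the scheme \eqref{design}. Let $Y_k,X^1_k,\dots,X^m_k$ be bounded sequences with $X^j_k=(1-\eta_j)X^j_{k-1}+\eta_jY_{k-1}$, and put $Q_k=\sum_jc_jX^j_k$. Suppose that, for some $\xi\ge0$ and all $k,l\in\mathcal I$,
\begin{equation}\label{pair}
\|Y_k-Y_l\|\le\gamma\|Q_k-Q_l\|+\gamma\lambda\|(Y_k-Q_k)-(Y_l-Q_l)\|+\xi .
\end{equation}
Then $\gamma\sup\|Y_k-Q_k\|\le\Lambda\xi$.
\end{lemma}
\begin{proof}
Put $\sigma_j=(1-\gamma)\varrho^{m-j}$. From \eqref{h}, \eqref{design} and a geometric sum,
\begin{equation}\label{sig}
\gamma c_j=h\sigma_j,\qquad1-\gamma+\gamma(1-\lambda)\sum_{i>j}c_i=\sigma_j .
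\end{equation}
Let $F_n$, $D^j_n$ and $d_j$ be the quantities of Lemma~\ref{one} for the pair $(X^j,Y)$. Define
\[
z_j=\gamma c_jd_j,\qquad\Omega_j=\xi+2\lambda\sum_{i\le j}z_i .
\]
Fix $j$ and take $l=k-n$ in \eqref{pair}. On the right side, expand $Q=\sum_ic_iX^i$ and $Y-Q=\sum_ic_i(Y-X^i)$. The increment of $Y-X^i$ is at most $\min\{2d_i,F_n+D^i_n\}$. By the first assertion of Lemma~\ref{one}, the contribution of index $i$ is at most
\[
\begin{cases}
\gamma c_iF_n+2\lambda z_i,&i<j,\\
\gamma c_jD^j_n+2\lambda z_j,&i=j,\\
\gamma\lambda c_iF_n+2n\eta_iz_i,&i>j.
\end{cases}
\]
By \eqref{sig}, $1-\gamma\sum_{i<j}c_i-\gamma\lambda\sum_{i>j}c_i=\sigma_j+\gamma c_j=(1+h)\sigma_j$. Taking the supremum over $k$ and collecting the terms in $F_n$, we get
\[
(1+h)F_n\le hD^j_n+\frac{\Omega_j}{\sigma_j}+\frac{2n}{\sigma_j}\sum_{i>j}\eta_iz_i .
\]
Since $z_j=\sigma_jhd_j$ and $\eta_j\le\eta$, Lemma~\ref{one} gives
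\begin{equation}\label{zj}
z_j\le g\,\Omega_j+2h\sum_{i>j}\delta^{\,i-j}z_i .
\end{equation}

We now show that $z_j\le\Gamma\Omega_j$, by downward induction on $j$. For $j=m$ this follows from \eqref{zj}. Suppose it holds for all $i>j$. For those $i$ we have $\Omega_i-\Omega_{i-1}=2\lambda z_i\le\theta\Omega_i$, and so $\Omega_i\le(1-\theta)^{-(i-j)}\Omega_j$. Write $\epsilon=1-g/\Gamma\in(0,1)$, so that $\delta/(1-\theta)=\epsilon/(1+2h)$. Then \eqref{zj} yields
\[
z_j\le\Omega_j\Big(g+2h\Gamma\sum_{s\ge1}\Big(\frac{\epsilon}{1+2h}\Big)^s\Big)=\Omega_j\Big(g+\frac{2h\Gamma\epsilon}{1+2h-\epsilon}\Big)\le\Omega_j(g+\Gamma\epsilon)=\Gamma\Omega_j .
\]
This completes the induction. As $\Omega_0=\xi$, it follows that $\Omega_j\le(1-\theta)^{-j}\xi$ for all $j$. Hence $\gamma\|Y_k-Q_k\|\le\sum_jz_j\le\Lambda\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The relation $Y_k=\TL Q_k$ is equivalent to
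\begin{equation}\label{impl}
Y_k=\TI Q_k+\gamma\lambda P^\mu(Y_k-Q_k).
\end{equation}

\textbf{Boundedness.} The matrix $(\eta_j(1-\eta_j)^{n-1})_{j,n=1}^m$ is a row-scaled Vandermonde matrix with distinct nodes. So there are tables $Y_{-1},\dots,Y_{-m}$ with $X^j_0=\sum_{n=1}^m\eta_j(1-\eta_j)^{n-1}Y_{-n}$ for every $j$. Set $Y_k=0$ for $k<-m$ and $X^j_k=0$ for $k\le-m$. The averaging recursions then extend the orbit to all of $\mathbb Z$.

Consider the defect $Y_k-\TB Q_k-\gamma\lambda P^\mu(Y_k-Q_k)$. For $k\ge0$ its norm is at most $\zeta$, by \eqref{s1} and \eqref{impl}. For $k<0$ it takes finitely many values. Let $K_0$ bound its norm on $\mathbb Z$.

On each half-line $\{k\le K\}$, the sequences are bounded and satisfy \eqref{pair} with $\xi=2K_0$. Lemma~\ref{many} gives $\gamma\|Y_k-Q_k\|\le2\Lambda K_0$. Each $X^j_k$, and hence $Q_k$, is a weighted average of earlier $Y$'s. Therefore $S=\sup_{k\le K}\|Y_k-Q^*\|$ satisfies $S\le\gamma S+(2\lambda\Lambda+1)K_0$. This bounds $S$ independently of $K$, so the whole orbit is bounded.

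\textbf{Reduction to complete orbits.} Call a bounded solution of \eqref{iter} indexed by $\mathbb Z$ a \emph{complete orbit}. Take any sequence of times tending to infinity. By a diagonal argument, the shifts of our orbit by these times converge pointwise along a subsequence. By continuity, the limit is a complete orbit. Since $Q\mapsto Q^{\pi_Q}$ is also continuous, it is enough to prove each bound at all times of every complete orbit. Fix one, and put $d=\sup_k\|Y_k-Q_k\|$.

\textbf{Parts (i) and (iv).} By \eqref{s1}, $\|\TI Q-\TI Q'\|\le\gamma\|Q-Q'\|+\zeta$ for all $Q,Q'$. So \eqref{impl} implies \eqref{pair} with $\xi=\zeta$, and Lemma~\ref{many} gives $\gamma d\le\Lambda\zeta$.

Let $U$ and $L$ be the suprema of $Y_k-Q^*$ and $Q^*-Y_k$ over all times and seen pairs. Averaging gives $Q^*-L\le Q_k\le Q^*+U$. Then \eqref{s1}, \eqref{s2} and \eqref{impl} give
\begin{equation}\label{UL}
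U\le\gamma U+\gamma\lambda d,\qquad L\le\gamma L+\zeta_*+\gamma\lambda d .
\end{equation}
This proves (i). So far we have used only the continuity of $\TI$ and the inequalities \eqref{s1} and \eqref{s2}. These hold for $\TB$ with $\zeta=\zeta_*=0$, which proves (iv).

\textbf{Part (ii).} Let $\pi=\pi_{Q_k}$. By \eqref{impl}, $\|Q_k-\TI Q_k\|\le2d$. Hence
\[
\TI Q_k-Q^\pi=\gamma P^\pi(I-\gamma P^\pi)^{-1}(Q_k-\TI Q_k)\le\frac{2\gamma d}{1-\gamma}.
\]
By \eqref{s2} and \eqref{UL}, $Q^*-\TI Q_k\le\gamma L+\zeta_*\le(\zeta_*+\gamma d)/(1-\gamma)$. Add the two bounds, and use $Q^\pi\le Q^*$ and $\gamma d\le\Lambda\zeta$.

\textbf{Part (iii).} Suppose first that each state has a unique optimal action $a^*$. On the ball $\|Q-Q^*\|\le\Delta/4$, the gaps $t_a=Q(\tau,a^*)-Q(\tau,a)$ for $a\ne a^*$ are bounded and at least $\Delta/2$. There,
\[
\max_aQ(\tau,a)-V_Q(\tau)=\frac{\sum_{a\ne a^*}\mu(a\mid\tau)\,t_ae^{-t_a/\alpha}}{\mu(a^*\mid\tau)+\sum_{a\ne a^*}\mu(a\mid\tau)e^{-t_a/\alpha}} .
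\]
The derivatives of this expression are $O(\alpha^{-1}e^{-\Delta/(2\alpha)})$. So $\TB-\TI$ is $\epsilon_\alpha$-Lipschitz on the ball, with $\epsilon_\alpha\to0$ as $\alpha\to0$. The bounds in (i) are proportional to $\alpha$. Thus, for small $\alpha$, the tables $Q_k$ of every complete orbit lie in the ball.

Let $R=\sup_{k,l}\|Q_k-Q_l\|$. Now \eqref{pair} holds with $\xi=\epsilon_\alpha R$, so $\gamma d\le\Lambda\epsilon_\alpha R$. It follows that
\[
R\le\sup_{k,l}\|Y_k-Y_l\|\le\gamma R+2\gamma\lambda d+\epsilon_\alpha R\le\big(\gamma+(1+2\lambda\Lambda)\epsilon_\alpha\big)R .
\]
For small $\alpha$ this forces $R=0$, and then $d=0$. The complete orbit is therefore constant, equal to a fixed point of $\TI$ in the ball. There is at most one such point, since $\gamma+\epsilon_\alpha<1$. This proves the convergence claim.

In both cases of (iii), we now have $\lambda d=0$ for small $\alpha$. By \eqref{UL}, $U\le0$ and $0\le L\le\zeta_*/(1-\gamma)=O(\alpha)$. Apply Lemma~\ref{soft} with $G=A^*_\tau$. Every $a\notin G$ has $t_a\ge\Delta-L$, which is at least $\alpha$ for small $\alpha$. For $t\ge0$ we have $f_{p_*}(t)\le\frac{1-p_*}{p_*}te^{-t/\alpha}$, and $te^{-t/\alpha}$ decreases for $t\ge\alpha$. Using the resulting bound in place of $\zeta_*$ in \eqref{UL}, we obtain
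\[
L\le\frac{\gamma(1-p_*)}{(1-\gamma)p_*}\,\Delta e^{-\Delta/\alpha}\,e^{L/\alpha}.
\]
Since $L/\alpha$ is bounded, this inequality shows that $L/\alpha\to0$, uniformly over complete orbits. So $e^{L/\alpha}=1+o(1)$, which proves (iii).
\end{proof}

\begin{remark}\label{rem}\normalfont
Take one state and two actions with rewards $0$ and $-\Delta$, where $\mu$ chooses the first with probability $p_*$. The fixed point of $\TI$ is $Q^*-\gamma f_{p_*}(\Delta)/(1-\gamma)$, and it is stationary for every $\lambda$ and every scheme. This attains the constant in (iii). Maximizing over $\Delta$ attains the term $\zeta_*/(1-\gamma)$ in (i).

To recover \eqref{old}, let $\lambda=0$. Complete orbits then satisfy $\|Q_k\|\le Q_{\max}$, so only $t\le2Q_{\max}$ matters in Lemma~\ref{soft}. Take $G$ to be the expert action and $p=C/(C+|A|-1)$. For $t\ge0$ we have $f_p(t)\le(|A|-1)\,t/(1+Ce^{t/\alpha})$. For $t\le1$, the last quotient is at most the first entry of the maximum in \eqref{old}, by $e^x\ge1+x$. For $1<t\le2Q_{\max}$, it is at most the second.
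\end{remark}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Whenever Theorem~\ref{main} applies, part (i) gives
\begin{equation}\label{E}
\mathcal E\le(1+\lambda\Lambda)\frac{\zeta}{1-\gamma}\le(1-\theta)^{-m}\frac{\zeta}{1-\gamma},
\end{equation}
so the scheme is safe. From \eqref{h} we also have
\begin{equation}\label{hm}
mh\le\frac\gamma{1-\gamma},\qquad\varrho^m=1+\frac{(1-\lambda)\gamma}{1-\gamma}\le e^{\ell}.
\end{equation}

(a) For $m=\eta=1$ we have $g=h=\gamma/(1-\gamma)$, so $2\lambda g<1$ is the stated condition. The converse is Theorem~\ref{neg}(a).

(b) Let $\epsilon=(1-\gamma)^{1/(2m)}$ and $\lambda\le\epsilon/3$. By \eqref{hm}, $h=(\varrho-1)/(1-\lambda)<\frac32\epsilon^{-2}$. With $\eta=\frac1{10}$ this gives $g<\sqrt{5/3}\,/\epsilon<4/(3\epsilon)$. Take $\Gamma=4/(3\epsilon)$. Then $\theta\le\frac89$, and \eqref{E} gives the error bound and the lower bound on $\lambda_m$.

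If instead $(1+\sqrt2)\epsilon<\lambda<1$, then $\epsilon<\sqrt2-1$, and
\[
\lambda\sinh\frac\ell{2m}=\frac{\lambda(1-\epsilon^2)}{2\epsilon}>(1+\sqrt2)(\sqrt2-1)=1 .
\]
By Theorem~\ref{neg}(b) with $p_0=0$, no $m$-average scheme is safe.

(c) We have $\log\varrho\ge(1-\lambda)h/(1+h)$, so \eqref{hm} gives $mh/(1+h)\le\ell/(1-\lambda)$. Either lower bound on $m$ therefore implies $h\le\frac1{10}$, and hence
\[
mh\le\tfrac{11}{10}\min\Big\{\frac\ell{1-\lambda},\frac\gamma{1-\gamma}\Big\}.
\]
Take $\eta=1$ and $\Gamma=\frac54h$. Then $\theta=\frac52\lambda h\le\frac14$, and $(1-\theta)^{-m}\le e^{4m\theta/3}=e^{10\lambda mh/3}$. Substituting into \eqref{E} gives the error bound. Finally, by Theorem~\ref{neg}(b), a safe scheme must satisfy $\lambda\sinh(\ell/(2m))\le1$, which is the stated lower bound on $m$.
\end{proof}

\end{document}
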